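# THE EXACT RATE OF GAUSSIAN APPROXIMATION FOR FLAT QUANTILE FRONTIERS WITH SEVERAL INPUTS

Claude

*Autonomous unpublished manuscript*

Horváth, Horváth, and Zhou (2008, *Econometric Theory* 24, 1607–1627) approximated the conditional quantile process by a Gaussian process with error $o_P(1)$. We determine how small this error can be when there are $p\ge2$ inputs, the underlying densities are smooth and positive, and the quantile frontier of one fixed order is constant on a box. Over all couplings with the limit process, the best rate for the integrated error on the box is exactly $n^{-1/4-1/(16p-8)}$. The same rate is optimal in the supremum norm up to a power of $\log n$.

## 1. INTRODUCTION

Aragon, Daouia, and Thomas-Agnan (2005) proposed to measure production by the quantiles of an output $Y$ among the firms whose inputs $X\in R^p$ do not exceed a given level. Inequalities and minima of vectors are taken coordinatewise. Put

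$$F(y,x)=P(Y\le y,X\le x),\qquad F^*(x)=P(X\le x),\qquad F_x(y)=F(y,x)/F^*(x).$$

The frontier of order $t\in(0,1)$ is the function $x\mapsto F_x^{-1}(t)=\inf\{y:F_x(y)\ge t\}$. Let $F_n$, $F_n^*$, and $F_{n,x}$ be the empirical versions based on $n$ independent copies of $(Y,X)$. We fix $t$ and study

$$R_n(x)=n^{1/2}\big(F_{n,x}^{-1}(t)-F_x^{-1}(t)\big),$$

with $R_n(x)=0$ if $F_n^*(x)=0$.

Daouia (2005) gave a Bahadur–Kiefer representation for fixed $x$, and Daouia, Florens, and Simar (2008) obtained functional convergence in $x$. Theorem 1.2 of Horváth, Horváth, and Zhou (2008) provides Gaussian processes whose distance from the quantile process is $o_P(1)$, uniformly in $x$ and $t$. We ask what can replace $o_P(1)$ for a single frontier.

Earlier work suggests two answers. Linearizing a quantile leaves a remainder of order $n^{-1/4}$ (Kiefer, 1967). Deheuvels (1997, 1998) proved that the exponent $1/4$ cannot be improved when the uniform quantile process is approximated almost surely by a Kiefer process. On the other hand, Csörgő and Révész (1978) reached $n^{-1/2}\log n$ for a univariate quantile process with a sequence of Brownian bridges. We show that for flat frontiers the answer lies strictly between these two rates and depends on the number of inputs.

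Let $C=[a,b]\subset(0,1]^p$ be a box with nonempty interior. We assume that, for some $q$ and some $\delta>0$,

$$X\text{ takes values in }[0,1]^p\text{ and has a positive }C^\infty\text{ density }f^*\text{ there},\tag{1.1}$$

$$F_x(q)=t\quad\text{for all }x\in C,\tag{1.2}$$

and

$$F(y|x)=P(Y\le y\mid X=x)\text{ is }C^\infty\text{ with }\partial F(y|x)/\partial y>0\text{ on }[q-\delta,q+\delta]\times[0,1]^p.\tag{1.3}$$

Thus the frontier of order $t$ equals $q$ on $C$. This is the null hypothesis that the inputs do not move that frontier. Let $\Gamma(x)=\partial F(y,x)/\partial y\,|_{y=q}$. The limit of $R_n$ is the continuous centered Gaussian process $K$ with

$$EK(x)K(z)=\frac{t(1-t)F^*(x\wedge z)}{\Gamma(x)\Gamma(z)},\qquad x,z\in C.$$

A *coupling* is a probability space carrying the sample of size $n$ and a copy $K_n$ of $K$. No relation between different values of $n$ is required. Define

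$$\kappa_p=\frac14+\frac1{8(2p-1)}.$$

**THEOREM 1.1.** *If $p\ge2$ and (1.1)–(1.3) hold, then every sequence of couplings satisfies*

$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}P\Big(\int_C|R_n(x)-K_n(x)|\,dx\le\epsilon n^{-\kappa_p}\Big)=0.$$

The lower bound is attained.

**THEOREM 1.2.** *If $p\ge2$ and (1.1)–(1.3) hold, then there are couplings such that*

$$\Big(\int_C|R_n(x)-K_n(x)|^k\,dx\Big)^{1/k}=O_P(n^{-\kappa_p})\quad\text{for every }1\le k<\infty$$

*and, with some constant $c$,*

$$\sup_{x\in C}|R_n(x)-K_n(x)|=O_P\big(n^{-\kappa_p}(\log n)^c\big).$$

For two, three, and four inputs the exponents are $7/24$, $11/40$, and $15/56$. In this model linearization never gives the best coupling, but the gain in the exponent vanishes as $p\to\infty$.

The known lower bounds for multivariate empirical distribution functions (Beck, 1985; Huang, Lin, Wang, and Pang, 2026) are of order $n^{-1/2}$ times a power of $\log n$, so they do not detect this effect. Deheuvels' bounds concern the quantile process with $t$ varying, whereas here $t$ is fixed. We do not determine the power of the logarithm in the supremum norm, and we make no claim about $p=1$ or about nonconstant frontiers.

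Section 2 describes the second-order term that determines the rate, and Section 3 gives examples. The proofs occupy Sections 4 and 5.

## 2. A SECOND-ORDER APPROXIMATION FOR $R_n(x)$

Let $\mu$ be the measure on $[0,1]^p$ with the smooth positive density

$$\rho(z)=f^*(z)\,E\big((t-I\{Y\le q\})^2\mid X=z\big).$$

By (1.2), $\mu([0,x])=t(1-t)F^*(x)$ on $C$. Put $e_u=I_{(0,u]}$ for $u\ge0$ and $e_u=-I_{(u,0]}$ for $u<0$. Let $B(x)$ and $W(x,u)$, $x\in[0,1]^p$, $u\in R$, be independent continuous centered Gaussian fields with

$$EB(x)B(z)=\mu([0,x\wedge z]),\qquad EW(x,u)W(z,v)=\Gamma(x\wedge z)\int e_ue_v .$$

Fix a positive $C^\infty$ function $\theta$ on $[0,1]^p$ that equals $1/\Gamma$ on $C$, and write

$$\eta=n^{-1/4},\qquad U=\theta B,\qquad V(x)=W(x,U(x)),\qquad Z_n=B+\eta V.$$

On $C$, the field $U$ is a copy of $K$.

**THEOREM 2.1.** *If (1.1)–(1.3) hold, then for each $n$ the sample and $(B,W)$ can be defined on one probability space so that*

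$$\sup_{x\in C}|\Gamma(x)R_n(x)-Z_n(x)|=O_P\big(n^{-3/8}(\log n)^{1/2}\big).$$

The field $Z_n$ is an analogue of the iterated Kiefer processes of Deheuvels (2000). The obvious choice $K_n=U$ has an error of exact order $n^{-1/4}$. The problem is to decide how much of $\eta V$ can be absorbed into another copy of $B$.

Here is an informal account of the exponent. Divide $C$ into cubes of side $\lambda^2$, and average the $p$-fold mixed increments over those cubes where $U$ is within $\lambda$ of a given level. For $B$ this average is of order $\lambda^{2p-1/2}$. For $\eta V$ it is of order $\eta\lambda^{1/2}$, because all these cubes use the same part of $W$. The second order exceeds the first when $\lambda<\eta^{1/(2p-1)}$, and at that scale $\eta\lambda^{1/2}=n^{-\kappa_p}$.

The proof of Theorem 1.1 turns this comparison into a test. For Theorem 1.2 we regard $B\mapsto B+\eta V$ as one step of a diffusion and add the drift that preserves the law of $B$.

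**Remark 2.1.** The obstruction comes from inverting $F_{n,x}$. Under (1.1)–(1.3), Lemma 4.1 approximates $n^{1/2}(F_{n,x}(q)-t)$ by $-B(x)/F^*(x)$, uniformly on $C$, with error $O_P(n^{-1/2}(\log n)^c)$. This is the process behind the density-free bands of Horváth et al. (2008). Theorem 1.1 is therefore not a bound on the coverage error of those bands.

## 3. EXAMPLES

Let $(Y,X)$ be uniform on $[0,1]^{p+1}$, $p\ge2$. Then (1.1)–(1.3) hold for every $t$, with $q=t$ and $\Gamma(x)=x_1\cdots x_p$. The conditions of Horváth et al. (2008) also hold. Even for this distribution, a single $t$, and the integrated error, the $o_P(1)$ in their Theorem 1.2 cannot be replaced by $o_P(n^{-\kappa_p})$.

Condition (1.2) does not force the production function itself to be flat. Let $X$ satisfy (1.1), and let $\varphi>q>0$ be smooth and increasing, for instance $\varphi(x)=\prod_i(1+x_i)^{\alpha_i}$ with $\alpha_i>0$ and $q<1$. Take $Y=\varphi(X)e^{-\varepsilon}$, where $\varepsilon$, given $X=x$, is exponential with rate $\alpha(x)=\log t/\log(q/\varphi(x))$. Then $F(y|x)=(y/\varphi(x))^{\alpha(x)}$ for $0<y\le\varphi(x)$. Hence $F(q|x)=t$, conditions (1.2) and (1.3) hold, and the production function is $\varphi$.

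## 4. PROOF OF THEOREM 2.1

We write $L=\log n$ and $\|\xi\|_k=(E|\xi|^k)^{1/k}$. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line. Two joint laws on Polish spaces with a common marginal can be realized on one space (Berkes and Philipp, 1979, Lemma A1). We call this gluing.

We first need a sufficiently accurate coupling of the empirical process in dimension $d=p+1$. Tusnády (1977) covers $d=2$. The rate $n^{-1/(2d)}L^{1/2}$ of Rio (1994), discussed in Cattaneo and Yu (2024), is too slow here, so we include a proof of what we need. Transport along an Ornstein–Uhlenbeck interpolation comes from Otto and Villani (2000) and Ledoux, Nourdin, and Peccati (2015). Bounding the velocity by resampling and a Hermite expansion follows Bonis (2020) and Fang and Koike (2023). We run the interpolation at a different speed in each frequency.

**LEMMA 4.1.** *Let $P$ have a density $f$ on a box in $R^d$. Suppose that the box splits into finitely many boxes, on the closure of each of which $f$ extends to a positive $C^\infty$ function. Let $\alpha_n=n^{1/2}(P_n-P)$ be the empirical process of a sample $\xi_1,\dots,\xi_n$ from $P$. For each $n$ we can define a white noise $\mathcal N$ on $L^2(R^d)$ such that*

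$$\sup_g\big|\alpha_n(g)-\mathcal N(gf^{1/2})+P(g)\,\mathcal N(f^{1/2})\big|=O_P(n^{-1/2}L^c),$$

*where $g$ runs over the indicators of lower orthants.*

**Proof.** We may take the box to be $[0,1]^d$. For $\omega\in Z^d$ put $r(\omega)=\prod_j\max(1,|\omega_j|)$. One integration by parts in each coordinate with $\omega_j\ne0$ gives, for all real $s$,

$$|\widehat{gf^s}(\omega)|\le c^{1+|s|}/r(\omega).\tag{4.1}$$

Let $\Omega=\{\omega:\max_j|\omega_j|\le n^{d+2}\}$. The sum of $1/r$ over any translate of $\Omega$ is at most $cL^d$.

Let $\mathcal T\subset L^2[0,1]^d$ be the space of real trigonometric polynomials with frequencies in $\Omega$. Write $\Pi$ for the projection onto $\mathcal T$, $D_x$ for its reproducing kernel, and $A$ for the operator on $\mathcal T$ with Fourier multiplier $r$. Put $\varphi_x=D_x/f^{1/2}(x)$ and $\bar\varphi=E\varphi_{\xi_1}=\Pi f^{1/2}$. Let $\zeta\in R$ and $G\in\mathcal T$ be standard normal, independent of each other and of the sample. Define

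$$S=n^{-1/2}\sum_{i=1}^n(\varphi_{\xi_i}-\bar\varphi)+\zeta\bar\varphi,\qquad S_\tau=e^{-\tau A}S+(I-e^{-2\tau A})^{1/2}G.$$

The covariance of $S$ is the identity. With $M=(e^{2\tau A}-I)^{-1/2}$, the laws of $S_\tau$ solve the continuity equation with velocity

$$v_\tau(S_\tau)=E(dS_\tau/d\tau\mid S_\tau)=-Ae^{-\tau A}E(S-MG\mid S_\tau).$$

Conditioning on $S_\tau$ is the same as conditioning on $MS+G$.

Fix $g$ and put

$$g_0=\Pi(gf^{1/2}),\quad w=Ae^{-\tau A}g_0,\quad \bar w(x)=\langle w,\varphi_x-\bar\varphi\rangle,\quad \psi_x=n^{-1/2}M\varphi_x.$$

By (4.1), $|\hat w|\le ce^{-\tau}$. Gaussian integration by parts gives

$$E(\zeta\mid S_\tau)=E(\langle M\bar\varphi,G\rangle\mid S_\tau).\tag{4.2}$$

Replacing $\xi_1$ by $x$ shifts $MS+G$ by $\psi_x-\psi_{\xi_1}$. The formula for a shifted normal density therefore gives

$$E(\bar w(\xi_1)\mid S_\tau)=E\Big(\int\bar w(x)\exp\big\{\langle\psi_x-\psi_{\xi_1},G\rangle-\tfrac12|\psi_x-\psi_{\xi_1}|^2\big\}\,dP(x)\Bigm|S_\tau\Big).\tag{4.3}$$

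Expand the exponential as $\sum_jI_j((\psi_x-\psi_{\xi_1})^{\otimes j})/j!$, where $I_j$ is the multiple Wiener integral with respect to $G$. Since $P\bar w=0$, the term $j=0$ contributes nothing. The term $j=1$, multiplied by $n^{1/2}$, contributes $\langle M(w-\langle w,\bar\varphi\rangle\bar\varphi),G\rangle$. By symmetry in the sample, (4.2), and (4.3),

$$\langle g_0,v_\tau(S_\tau)\rangle=-n^{1/2}E\Big(\sum_{j\ge2}\frac{I_j(t_j)}{j!}\Bigm|S_\tau\Big),\qquad t_j=\int\bar w(x)(\psi_x-\psi_{\xi_1})^{\otimes j}\,dP(x).\tag{4.4}$$

The kernel $H(x-y)=n^{-1}\langle MD_x,MD_y\rangle$ has nonnegative Fourier coefficients, bounded by $1/(2n\tau r(\omega))$. Hence $H(0)\le cL^d/(n\tau)$. Let

$$w_l=\bar wf^{1-l/2}=wf^{(1-l)/2}-\langle w,\bar\varphi\rangle f^{1-l/2}.$$

By (4.1), $\sup|\hat w_l|\le c^{l+1}L^de^{-\tau}$. Moreover,

$$\Big|\int\bar w(x)\psi_x^{\otimes l}\,dP(x)\Big|^2=\iint w_l(x)w_l(y)H(x-y)^l\,dx\,dy\le\sup|\hat w_l|^2H(0)^l.$$

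As $|\psi_x|^2\le cH(0)$, expanding the tensor power yields $|t_j|\le cL^de^{-\tau}(cH(0))^{j/2}$.

Let $k=\lceil L\rceil$ and $\tau_0=L^{d+2}/n$, so that $kH(0)\to0$ uniformly in $\tau\ge\tau_0$. Given $\xi_1$, hypercontractivity gives $\|I_j(t_j)\|_k\le k^{j/2}(j!)^{1/2}|t_j|$. Thus (4.4) implies

$$\|\langle g_0,v_\tau(S_\tau)\rangle\|_k\le cn^{-1/2}L^{2d+1}e^{-\tau}/\tau,\qquad\tau\ge\tau_0.\tag{4.5}$$

The velocity is square integrable on $[\tau_0,L]$. By the superposition principle (Ambrosio, Gigli, and Savaré, 2008, Theorem 8.2.1), there is a random solution of $dy/d\tau=v_\tau(y)$ that has the law of $S_\tau$ at each time in this interval. It does not depend on $g$. By (4.5), its displacement in the direction $g_0$ has $k$th norm at most $n^{-1/2}L^c$.

The same bound holds for $\langle g_0,S_{\tau_0}-S\rangle$ and $\langle g_0,S_L-G\rangle$, by Bernstein's inequality. Indeed, each is a normal variable plus a sum of independent centered terms bounded by $cn^{-1/2}L^d$, and by (4.1) each has variance at most $c\tau_0L^d$. Gluing the three steps gives a standard normal $G'\in\mathcal T$ with

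$$\|\langle g_0,S-G'\rangle\|_k\le n^{-1/2}L^c\quad\text{for every }g.$$

Extend $G'$ to a white noise $\mathcal N$.

Consider the $(n+1)^d$ orthants with corners in $\{0,1/n,\dots,1\}^d$. Taking a maximum over them increases the $k$th norm by a bounded factor. Also $\int(gf^{1/2}-g_0)^2\le cn^{-d-2}$, so the second moments of all the truncation errors add up to $O(n^{-2})$. Uniformly over these orthants,

$$\alpha_n(g)+\zeta P(g)=\mathcal N(gf^{1/2})+O_P(n^{-1/2}L^c).$$

The choice $g=1$ eliminates $\zeta$. Finally, the $dn$ coordinate slabs of width $1/n$ contain at most $O_P(L)$ observations each, uniformly, and the Gaussian field oscillates by $O_P((L/n)^{1/2})$ on the grid cells. This extends the bound to all orthants. ■

**Proof of Theorem 2.1.** Decrease $\delta$ so that $0<F(q\pm\delta|x)<1$ on the cube. We have $\sup|F_n-F|=O_P(n^{-1/2})$, and $\partial F/\partial y$ is bounded away from zero on $[q-\delta,q+\delta]\times C$. Hence $\sup_C|R_n|=O_P(1)$.

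If $Y\le q-\delta$, replace it by an independent uniform variable on $[q-2\delta,q-\delta]$. If $Y>q+\delta$, do the same with $[q+\delta,q+2\delta]$. With probability tending to one, this leaves $R_n$ unchanged on $C$. By gluing, we may therefore assume that $(Y,X)$ has a density $f(y,z)$ as in Lemma 4.1.

Put $g_{x,v}(y,z)=I\{z\le x\}(t-I\{y\le q+v\})$. By (1.2), $Pg_{x,v}=-\Gamma(x)v+O(v^2)$ on $C$. At $v=\eta^2R_n(x)$ we have $|P_ng_{x,v}|\le1/n$, because there are no ties. Lemma 4.1 gives, uniformly on $C$,

$$\Gamma(x)R_n(x)=\mathcal N(g_{x,v}f^{1/2})\big|_{v=\eta^2R_n(x)}+O_P(\eta^2L^c).\tag{4.6}$$

The field $B(x)=\mathcal N(g_{x,0}f^{1/2})$ has the required law. Let $\Pi_0$ be the projection onto the functions of the form $\gamma(z)(t-I\{y\le q\})f^{1/2}(y,z)$. With an independent copy $\mathcal N^\circ$ of $\mathcal N$, define

$$\mathcal N'(\ell)=\mathcal N(\ell-\Pi_0\ell)+\mathcal N^\circ(\Pi_0\ell).$$

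This is a white noise independent of $B$. Put

$$\ell_{x,v}(y,z)=I\{z\le x\}e_v(y-q)f^{1/2}(q,z),\qquad W(x,u)=-\eta^{-1}\mathcal N'(\ell_{x,\eta^2u}).$$

Then $W$ also has the required law.

The $L^2$ norm of $(g_{x,0}-g_{x,v})f^{1/2}-\ell_{x,v}$ is $O(|v|^{3/2})$, and that of $\Pi_0\ell_{x,v}$ is $O(|v|)$. So, for bounded $u$, the Gaussian field

$$\mathcal N(g_{x,\eta^2u}f^{1/2})-B(x)-\eta W(x,u)$$

has standard deviation $O(\eta^2)$. The variances of its increments are at most a constant times the distance between the arguments. By the entropy bound, its supremum is $O_P(\eta^2L^{1/2})$. Now (4.6) becomes

$$\Gamma(x)R_n(x)=B(x)+\eta W(x,R_n(x))+O_P(\eta^2L^c).$$

In particular, $\sup_C|R_n-U|=O_P(\eta)$. By the modulus of continuity of $W$, replacing $R_n$ by $U$ on the right-hand side costs $O_P(\eta^{3/2}L^{1/2})$. ■

## 5. PROOFS OF THEOREMS 1.1 AND 1.2

For $p\ge2$ we have $\kappa_p<3/8$. Also, $\Gamma$ is bounded away from zero and infinity on $C$. By Theorem 2.1 and gluing, it is enough to prove both theorems with $R_n-K_n$ replaced by $Z_n-B'$, where $B'$ is a copy of $B$.

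Throughout, $h=\lambda^2$. For a cube $Q$ of side $h$ with lower corner $r_Q$, the mixed increment of a function $z$ is

$$\Delta_Qz=\sum_{e\in\{0,1\}^p}(-1)^{p-|e|}z(r_Q+he).$$

We begin with the lower bound. For $s\in[0,h)^p$, let $Q$ run over the cubes of the lattice $s+hZ^p$ that lie in $C$. Put $|z|_s=h^p\sum_r|z(r)|$, the sum being over the lattice points in $C$. Let $\phi_\lambda$ be the $N(0,\lambda^2)$ density, and define

$$T(v,z)=\int\Big|h^p\sum_Q\phi_\lambda(v(r_Q)-u)\,\Delta_Qz\Big|\,du.$$

This is a seminorm in $z$. Since $\int\phi_\lambda=1$ and $\int|\phi_\lambda'|\le1/\lambda$,

$$T(v,z)\le2^p|z|_s,\qquad|T(v,z)-T(v',z)|\le\lambda^{-1}|v-v'|_s\max_Q|\Delta_Qz|.\tag{5.1}$$

**LEMMA 5.1.** *There is $c_0>0$ such that, uniformly in $s$ as $\lambda\to0$,*

$$ET(U,B)\le c\lambda^{2p-1/2}\tag{5.2}$$

*and*

$$P\big(T(U,V)\ge c_0\lambda^{1/2}\big)\to1.\tag{5.3}$$

**Proof.** If $Q'$ follows $Q$ lexicographically, then $\Delta_{Q'}B$ is independent of $(\Delta_QB,U(r_Q),U(r_{Q'}))$. The summands in $T(U,B)$ are therefore orthogonal for each $u$. The second moment of the integrand is

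$$h^{2p}\sum_Q\mu(Q)E\phi_\lambda^2(U(r_Q)-u)\le ch^{2p}\lambda^{-1}e^{-u^2/c}.$$

Taking square roots and integrating gives (5.2).

To prove (5.3), let $s$ depend arbitrarily on $\lambda$. The two-sided Brownian motion $w(u)=W(a,u)$ is independent of the $\sigma$-field $\mathcal G$ generated by $B$ and by $W(x,u)-w(u)$, $x\in C$, $u\in R$. Put

$$\Lambda_u(\psi)=h^p\sum_Q\phi_\lambda(U(r_Q)-u)\,\Delta_Q(\psi\circ U).$$

This functional vanishes on constants, so $\Lambda_u(\psi)=\int m_u\,d\psi$ for a step function $m_u$. By the Cauchy–Schwarz inequality,

$$\operatorname{var}(\Lambda_u(w)\mid\mathcal G)=\Gamma(a)\int m_u^2\ge\Gamma(a)\Lambda_u(\psi)^2\Big/\int(\psi')^2 .$$

Take $\psi=\psi_u=\phi_1((\cdot-u)/\lambda)$, for which $\int(\psi_u')^2=c/\lambda$. Adding a constant to a centered normal variable does not decrease its absolute mean. Hence

$$E(T(U,V)\mid\mathcal G)\ge c\lambda^{1/2}|J|,\tag{5.4}$$

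where

$$J=\int\Lambda_u(\psi_u)\,du=h^p\sum_Q\sum_e(-1)^{p-|e|}\phi_{\sqrt2}\Big(\frac{U(r_Q+he)-U(r_Q)}{\lambda}\Big).$$

If $r_Q\to x$, the arguments of $\phi_{\sqrt2}$ converge jointly in distribution to $\sum_ie_i\sigma_i(x)N_i$. Here the $N_i$ are independent standard normal variables and $\sigma_i^2(x)=\theta^2(x)\,\partial\mu([0,x])/\partial x_i>0$. If two cubes approach points that differ in every coordinate, the corresponding slabs intersect in measure $O(h^2)$, and the two limits are independent. Bounded convergence, applied to $EJ$ and $EJ^2$, gives

$$J\xrightarrow{P}\frac1{2\pi}\int_C\int_Re^{-\omega^2}\prod_{i=1}^p\big(e^{-\omega^2\sigma_i^2(x)/2}-1\big)\,d\omega\,dx\ne0.\tag{5.5}$$

Given $\mathcal G$, the variable $T(U,V)$ is a function of the normal vector $(\Delta_Q(w\circ U))_Q$, with Lipschitz constant $h^p$ in each coordinate. Let $I_Q$ be the smallest interval containing the values of $U$ at the corners of $Q$. Then $\Delta_Q(w\circ U)$ is the $w$-integral of a function bounded by $2^p$ and supported in $I_Q$. The Gaussian Poincaré inequality yields

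$$\operatorname{var}(T(U,V)\mid\mathcal G)\le ch^{2p}\sum_{Q,Q'}|I_Q\cap I_{Q'}|.$$

We have $E|I_Q\cap I_{Q'}|\le c\lambda P(I_Q\cap I_{Q'}\ne\emptyset)^{1/2}$. The last probability tends to zero when the cubes approach distinct points. So the conditional variance has expectation $o(\lambda)$. Together with (5.4) and (5.5), this proves (5.3). ■

**Proof of Theorem 1.1.** Let $B'$ be any copy of $B$ on $C$. Take $\lambda=\gamma\eta^{1/(2p-1)}$ with a fixed $\gamma>0$. Since $\eta V=(Z_n-B')+B'-B$, (5.1) gives

$$\eta T(U,V)\le2^p|Z_n-B'|_s+T(U,B)+T(\theta B',B')+c\lambda^{-1}|B-B'|_s\max_Q|\Delta_QB'|.$$

Uniformly in $s$, we have $|B-B'|_s\le|Z_n-B'|_s+O_P(\eta)$. Since $p\ge2$, we also have

$$\lambda^{-1}\max_Q|\Delta_QB'|=O_P(\lambda^{p-1}L^{1/2})=o_P(\lambda^{1/2}).$$

The variables $T(U,B)$ and $T(\theta B',B')$ have the same law. By (5.2), each exceeds $c_0\eta\lambda^{1/2}/4$ with probability at most $c\gamma^{2p-1}$, where $c$ does not depend on $\gamma$. With $c_1=2^{-p-2}c_0$, (5.3) now implies

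$$\limsup_{n\to\infty}\sup_sP\big(|Z_n-B'|_s\le c_1\eta\lambda^{1/2}\big)\le c\gamma^{2p-1}.$$

The average of $|z|_s$ over $s\in[0,h)^p$ is $\int_C|z|$. If this integral is at most $c_1\eta\lambda^{1/2}/2$, then $|z|_s\le c_1\eta\lambda^{1/2}$ for at least half of the shifts $s$. Since $\eta\lambda^{1/2}=\gamma^{1/2}n^{-\kappa_p}$, Fubini's theorem gives

$$\limsup_{n\to\infty}P\Big(\int_C|Z_n-B'|\le\tfrac12c_1\gamma^{1/2}n^{-\kappa_p}\Big)\le2c\gamma^{2p-1}.$$

Let $\gamma\downarrow0$. ■

We turn to the upper bound. From now on,

$$N=\lceil\eta^{-2/(2p-1)}\rceil,\qquad h=1/N,\qquad\lambda=h^{1/2}.$$

The cubes $Q$ partition $[0,1]^p$, and $r$ denotes a grid point. We write $\xi\preceq\beta$ if $\|\xi\|_k\le ck^c\beta$ for all $k\ge1$, with $c$ independent of $n$, $k$, and all auxiliary parameters. Such bounds can be added, integrated, and multiplied, by the inequalities of Minkowski and Hölder.

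Define independent standard normal variables $g_Q$ and constants $\nu_Q\asymp h^{p/2}$ by

$$g_Q=\Big(\int_Q\rho^{-1}\Big)^{-1/2}\int_Q\rho^{-1}\,dB,\qquad\nu_Q=h^p\Big(\int_Q\rho^{-1}\Big)^{-1/2}.$$

With $g=(g_Q)$,

$$b_x(g):=E(B(x)\mid g)=\sum_Qh^{-p}\,|Q\cap[0,x]|\,\nu_Qg_Q .$$

This function of $x$ is multilinear on each cube, and $B-b(g)$ is independent of $g$. Since $\rho$ is Lipschitz, $\operatorname{var}(B(r)-b_r)=\sum_{Q\subset[0,r]}(\mu(Q)-\nu_Q^2)\le ch$. Put $u_r=\theta(r)b_r$. The last bound and Jensen's inequality give

$$u_r-U(r)\preceq\lambda,\qquad\max_r|u_r|\preceq1.\tag{5.6}$$

Let $\chi$ be a fixed smooth even probability density on $[-1,1]$, rescaled to $[-\lambda,\lambda]$. Put $\bar e_u=e_u*\chi$ and $H(u,v)=\int\bar e_u\bar e_v$. Then

$$\int(\bar e_u-e_u)^2\le c\lambda,\qquad\int(\bar e_u-\bar e_v)^2\le|u-v|,\tag{5.7}$$

and $\partial_2H(u,v)=(e_u*\chi*\chi)(v)$. It follows that both $\psi=H(u,\cdot)$ and $\psi=\lambda\partial_1H(u,\cdot)$ satisfy

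$$\psi(0)=0,\qquad|\psi'|\le c,\qquad\psi''(v)=0\ \text{ if }\min(|v|,|v-u|)>2\lambda.\tag{5.8}$$

View $W$ as a white noise on $\mathcal H=L^2([0,1]^p\times R,\,d\Gamma\otimes dv)$, so that $W(x,u)=W(I_{[0,x]}\otimes e_u)$. We realize it as $W=\eta^{-1}\mathcal W(\eta^2)$, where $\mathcal W$ is a cylindrical Brownian motion on $\mathcal H$ independent of $B$. Put

$$\sigma_r(g)=I_{[0,r]}\otimes\bar e_{u_r},\qquad s_Q=\nu_Q^{-1}\Delta_Q\sigma,\qquad a_{QQ'}=\langle s_Q,s_{Q'}\rangle.$$

With $\partial_Q=\partial/\partial g_Q$, consider the equation

$$dg_Q(\tau)=\langle s_Q,d\mathcal W(\tau)\rangle-\frac12\sum_{Q'}(g_{Q'}-\partial_{Q'})a_{QQ'}\,d\tau,\qquad g(0)=g,\tag{5.9}$$

where the coefficients are evaluated at $g(\tau)$.

**LEMMA 5.2.** *Equation (5.9) has a unique solution for all $\tau\ge0$, and $g(\tau)$ is standard normal for each $\tau$.*

**Proof.** The coefficients are smooth. With $\mathbf a=(a_{QQ'})$ and the standard normal density $\Phi$, the generator is $\mathcal L\psi=(2\Phi)^{-1}\operatorname{div}(\Phi\,\mathbf a\nabla\psi)$. The matrix $\mathbf a$ is nonnegative definite and Lipschitz, so

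$$\mathcal L|g|^2=\operatorname{tr}\mathbf a+g\cdot\operatorname{div}\mathbf a-g\cdot\mathbf ag\le c(n)(1+|g|^2).$$

Thus there is no explosion, and the martingale problem is well posed. We have $\int\Phi\,\mathcal L\psi=0$ for every smooth compactly supported $\psi$. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), this identity implies that $\Phi$ is a stationary density. ■

Multiply (5.9) by $\nu_Q$ and sum over $Q\subset[0,r]$. This gives

$$db_r=\langle\sigma_r,d\mathcal W\rangle-\tfrac12D_r\,d\tau,\qquad D_r=\sum_Q\nu_Q^{-1}(g_Q-\partial_Q)\,\Delta_Q\big[\Gamma(r\wedge\cdot)H(u_r,u_\cdot)\big].\tag{5.10}$$

To bound $D_r$ we need an occupation estimate. Let $\mathcal F_i$ be generated by the $g_Q$ with $Q\subset\{x_1\le ih\}$. Fix positive grid coordinates $r_2,\dots,r_p$, and write

$$r(i)=(ih,r_2,\dots,r_p),\qquad\pi_r=r_2\cdots r_p,\qquad\omega_y(v)=(1+|v-y|/\lambda)^{-2}.$$

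The sum of $\pi_r^{-1/2}$ over all such lines is at most $ch^{1-p}$.

**LEMMA 5.3.** *Let $\zeta_i\ge0$ be $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, with $\zeta_i\preceq1$. Then, uniformly in $y$,*

$$\sum_{i=1}^N\zeta_i\,\omega_y(u_{r(i-1)})\preceq\lambda^{-1}\pi_r^{-1/2}.$$

**Proof.** Given $\mathcal F_l$, the density of $u_{r(l+j)}$ is at most $c(jh\pi_r)^{-1/2}$. Also $\int\omega_y=2\lambda$. Hence

$$E\Big(\sum_{i\ge l}\zeta_i\omega_y(u_{r(i-1)})\Bigm|\mathcal F_l\Big)\le\zeta_l+c+c\lambda\sum_{j\le N}(jh\pi_r)^{-1/2}\le E(\Xi\mid\mathcal F_l),$$

where $\Xi=\max_i\zeta_i+c\lambda^{-1}\pi_r^{-1/2}$. By Garsia's inequality (Dellacherie and Meyer, 1982, Chapter VI), a sum of nonnegative adapted variables with this property has $k$th norm at most $k\|\Xi\|_k$. Finally, $\max_i\zeta_i\le(\sum_i\zeta_i^2)^{1/2}\preceq N^{1/2}=\lambda^{-1}$. ■

**LEMMA 5.4.** *Let $\mathbf r$ be uniform on the $N^p$ grid points with positive coordinates, independent of everything else. If $p\ge2$, then $D_{\mathbf r}(g)\preceq\lambda^{3/2-2p}$.*

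**Proof.** For $z\in(0,1]^p$ and a smooth $\psi$ satisfying (5.8), put

$$A_Q=\Delta_Q\big[I\{z\le\cdot\}\psi(u_\cdot)\big],\qquad S(z,\psi)=\sum_Q\nu_Q^{-1}(g_Q-\partial_Q)A_Q .$$

We first show that

$$\sum_Qg_Q^2A_Q^2\preceq\lambda^{3-2p}.\tag{5.11}$$

Let $o_Q\preceq\lambda$ be the oscillation of $u_\cdot$ over the corners of $Q$. The corners that are at least $z$, if there are any, form a face of $Q$. There are four cases.

(a) The face is a single point. This happens for one cube, and there $A_Q\preceq1$.

(b) The face has dimension between $1$ and $p-1$. There are at most $ph^{1-p}$ such cubes, and $|A_Q|\le co_Q$. Their contribution is $\preceq\lambda^{4-2p}$.

(c) The face is $Q$, and $\psi$ is affine on the interval spanned by the corner values of $u_\cdot$. Then $|A_Q|\le c|\Delta_Qu_\cdot|$. A mixed increment in $j$ directions is $O(h^j)$ for $\theta$ and $\preceq h^{j/2}$ for $b$. The discrete product rule gives $A_Q\preceq h^{p/2}$, so these cubes contribute $\preceq1$.

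(d) The face is $Q$, and $\psi$ is not affine on that interval. Then $|A_Q|\le co_Q$, and every corner value is within $o_Q+2\lambda$ of $\{0,u\}$.

To treat (d), consider the cubes $Q_1,\dots,Q_N$ with upper corners $r(1),\dots,r(N)$. Put

$$\zeta_i=1+|g_{Q_i}|+\lambda^{-1}|b_{r(i)}-b_{r(i-1)}|,$$

$$\Theta=1+\max_i|b_{r(i)}|+\lambda^{-1}\max_i\max_{e\in\{0\}\times\{0,1\}^{p-1}}|b_{r(i)}-b_{r(i)-he}|.$$

Then $\zeta_i\preceq1$. The differences in $\Theta$ are Gaussian random walks in $i$ with variances at most $ch$, so $\Theta\preceq1$ by Doob's inequality. Since $o_{Q_i}\le c\lambda\Theta\zeta_i$, in case (d) we have

$$g_{Q_i}^2A_{Q_i}^2\le c\lambda^2\Theta^4\zeta_i^6\,(\omega_0+\omega_u)(u_{r(i-1)}).$$

Apply Lemma 5.3 to $\zeta_i^6$ and sum over the lines. The contribution of (d) is $\preceq\lambda^2\lambda^{-1}h^{1-p}=\lambda^{3-2p}$. As $p\ge2$, this dominates the other three cases, and (5.11) follows.

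The variable $A_Q$ depends only on $g_Q$ and on variables that precede it lexicographically. By Gaussian integration by parts, the terms of $S(z,\psi)$ are martingale differences in that order. Only the value at the upper corner of $Q$ depends on $g_Q$, so $|\nu_Q^{-1}\partial_QA_Q|\le c$. By (5.11), the sum of the squared differences is $\preceq h^{-p}\lambda^{3-2p}$. For $k\ge2$, the $k$th norm of a martingale is at most $k-1$ times that of its square function (Burkholder, 1988). Therefore

$$S(z,\psi)\preceq\lambda^{3/2-2p}.\tag{5.12}$$

Write $S_z(u)=S(z,H(u,\cdot))$ and $I_j=[j\lambda,(j+1)\lambda)$. Applying (5.12) to both functions in (5.8), we get

$$S^*_{z,j}:=\sup_{u\in I_j}|S_z(u)|\le\lambda^{-1}\int_{I_j}\big(|S_z|+\lambda|S_z'|\big)\preceq\lambda^{3/2-2p}.$$

Let $m_j=P(u_{\mathbf r}\in I_j\mid g)$. Lemma 5.3 with $\zeta_i=1$, summed over the lines, gives $m_j\preceq\lambda$. By (5.6),

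$$\sum_j\|m_j\|_2\le\sum_j\|m_j\|_4\,P\big(\max_r|u_r|\ge(|j|-1)\lambda\big)^{1/4}\le c.$$

Since $E|S_z(u_{\mathbf r})|^k\le\sum_j\|m_j\|_2\|S^*_{z,j}\|_{2k}^k$, we conclude that $S_z(u_{\mathbf r})\preceq\lambda^{3/2-2p}$, uniformly in $z$.

Finally, $\Gamma(r\wedge r')=\int_{[0,r]}I\{z\le r'\}\,d\Gamma(z)$ and $\partial_Qu_r=\theta(r)\nu_QI\{Q\subset[0,r]\}$. In (5.10), the derivatives that fall on the first argument of $H$ form a telescoping sum. Hence

$$D_r=\int_{[0,r]}S_z(u_r)\,d\Gamma(z)-\theta(r)\Gamma(r)\,\partial_1H(u_r,u_r).$$

The last term is bounded, and Minkowski's inequality completes the proof. ■

**Proof of Theorem 1.2.** Define

$$B'=B-b(g(0))+b(g(\eta^2)).$$

By Lemma 5.2, $g(\eta^2)$ is standard normal. It is a function of $g(0)$ and $\mathcal W$, so it is independent of $B-b(g(0))$. Thus $B'$ is a copy of $B$.

By stationarity and Lemma 5.4,

$$\int_0^{\eta^2}|D_{\mathbf r}(g(\tau))|\,d\tau\preceq\eta^2\lambda^{3/2-2p}\le c\eta\lambda^{1/2}.\tag{5.13}$$

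We have $|\sigma_r|^2\le c|u_r|\preceq1$. So (5.10), (5.13), and the Burkholder–Davis–Gundy inequality give $b_{\mathbf r}(g(\tau))-b_{\mathbf r}(g(0))\preceq\eta$ for $\tau\le\eta^2$. By (5.7),

$$|\sigma_{\mathbf r}(g(\tau))-\sigma_{\mathbf r}(g(0))|^2\preceq\eta\le c\lambda.$$

A second application of the Burkholder–Davis–Gundy inequality, together with (5.13), yields

$$b_{\mathbf r}(g(\eta^2))-b_{\mathbf r}(g(0))-\eta W(\sigma_{\mathbf r}(g(0)))\preceq\eta\lambda^{1/2}.\tag{5.14}$$

Let $r$ be a corner of $Q$. By (5.6) and (5.7), the conditional variance of $W(\sigma_r(g(0)))-V(r)$ given $B$ is $\preceq\lambda$. Also $\sup_{x\in Q}|U(x)-U(r)|\preceq\lambda$. Conditioning on $B$ and using Brownian scaling in the last argument of $W$, we get

$$\sup_{x\in Q}|W(x,U(x))-W(x,U(r))|\preceq\lambda^{1/2},\qquad\sup_{x\in Q}|W(x,U(r))-V(r)|\preceq\lambda.$$

Consequently,

$$\sup_{x\in Q}|W(\sigma_r(g(0)))-V(x)|\preceq\lambda^{1/2}.\tag{5.15}$$

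On each cube, $B'-B$ is a convex combination of its corner values. At corners with a zero coordinate, both $B'-B$ and $\sigma_r$ vanish. Put $\mathcal E_Q=\sup_Q|Z_n-B'|$. Since $\eta\lambda^{1/2}\le n^{-\kappa_p}$, (5.14) and (5.15) give

$$\Big(Eh^p\sum_Q\mathcal E_Q^k\Big)^{1/k}\le ck^cn^{-\kappa_p}\quad\text{for all }k\ge1.$$

For fixed $k$, this proves the first assertion. For $k=\lceil L\rceil$ the factor $h^{-p/k}$ is bounded, so $\|\max_Q\mathcal E_Q\|_k\le cL^cn^{-\kappa_p}$. This proves the second. ■
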